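\documentclass[acmsmall]{acmart}

\newtheorem{remark}{Remark}
\newcommand{\bel}{\mathsf{bel}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\mass}{\mathsf{m}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Limit laws for the Dempster-Shafer rule on sampled formal contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study what the Dempster-Shafer rule on formal concepts computes when the objects of the context are a large random sample from a population. Suppose that $n$ non-dogmatic sources of finitely many kinds, not all uninformative, report on independent aspects of an object, and that the sample has size $e^{Rn+o(n)}$. As $R>0$ grows, the limit of the combined plausibility is in turn a random probability, the Bayesian posterior, a power law, and the Dempster-Shafer plausibility of the population. The first and third limits are proved under a non-arithmeticity condition. For calibrated sources, identifiable categories and conditionally independent aspects, the rule finds the category of a new object whenever $R$ lies between two mutual informations. For symmetric simple support functions on a non-uniformly distributed aspect this window is exact, and there are populations on which the rule fails for most objects at every sample size.
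\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\paragraph{Dempster-Shafer theory of concepts.}
Dempster-Shafer theory \cite{Dempster,Shafer} represents a piece of evidence by a random set. Independent pieces are combined by intersecting the sets and discarding empty intersections. Frittella, Manoorkar, Palmigiano, Tzimoulis and Wijnberg \cite{FMPTW} carried this theory over to the concept lattice of a formal context \cite{GanterWille}, which they read as a database of objects and features. They proposed to categorize an unknown object by collecting reports about it, combining them on the concept lattice, and comparing the beliefs in the candidate categories.

\paragraph{The role of the database.}
In this proposal, two concepts conflict when no object \emph{of the database} falls under both. The same masses can therefore be in conflict in one database and agree in another \cite[Section 4]{FMPTW}. Unlike a classical frame of discernment, a database does not list all possibilities. It is a sample, and the unknown object is usually not in it. We ask what the rule computes on such a sample, and whether it finds the right category.

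\paragraph{Limit laws.}
Let $n$ sources of finitely many kinds report on statistically independent aspects of an object. Assume that each leaves some mass on the top concept, and that some kind favours certain objects over others. Let the database consist of $e^{Rn+o(n)}$ independent draws from the population. Our main result, Theorem \ref{th:regimes}, gives explicit thresholds $0<R_1<R_2<R_3$ such that the combined plausibility of concepts concerning one further independent aspect has the following limit.
\begin{center}
\begin{tabular}{|c||l|}
\hline
$0<R<R_1$ & a random probability, built from stable random variables\\ \hline
$R_1\leq R\leq R_2$ & the Bayesian posterior, with the population as prior\\ \hline
$R_2<R<R_3$ & a power law, whose exponent $\alpha$ falls from $1$ to $0$\\ \hline
$R_3\leq R$ & the plausibility computed on the whole population\\ \hline
\end{tabular}
\end{center}
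The first and third rows assume a non-arithmeticity condition. Thus the rule, although it is given no prior, performs Bayesian inference over a whole range of database sizes. In the third row, a concept of frequency $p$ about which nothing was reported receives belief $1-(1-p)^\alpha$ and plausibility $p^\alpha$. Mixtures of these power laws remain the only possible limits when arbitrary, internally dependent evidence on further aspects is added, provided that single objects do not dominate (Theorem \ref{th:power}).

\paragraph{Categorization.}
Suppose next that the aspects are independent given the category, that the sources are calibrated, and that different categories produce different report statistics. Then the belief in the true category tends to $1$ if $R_1\leq R\leq R_2$, and both bounds are mutual informations. For a symmetric questionnaire with simple support functions and a non-uniformly distributed aspect, this window is exact: outside it, a suitable rival category drives that belief to $0$ (Theorem \ref{th:window}). In particular, enlarging the database can turn a correct answer into a confident error. The window depends on the true category, and we use this to construct populations on which no database size works (Theorem \ref{th:nosize}).

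\paragraph{Earlier work.}
Lemmer \cite{Lemmer} showed that combined beliefs need not bound frequencies in a population, and Bacchus, Grove, Halpern and Koller \cite{BGHK} derived a special case of the rule from large random worlds. We know of no earlier limit theorem for the rule on a sampled frame.

The closest mathematical results concern \emph{sums} of exponentially many random products. They originate in Derrida's random energy model \cite{Derrida}. The threshold $R_1$ and the stable limits for such sums are known \cite{Khorunzhiy,CranstonMolchanov,Kabluchko}, and the same threshold governs importance sampling \cite{ChatterjeeDiaconis} and kernel estimation in high dimension \cite{BiroliMezard}. The normalizing constant of the Dempster-Shafer rule is instead the probability of a \emph{union}. What is new here is that this union behaves like the sum up to $R_2$, the description of what happens beyond $R_2$, and the consequences for categorization. Among our tools, the bound $\min(1,y)\leq y^s$ is used as in Gallager's work \cite{Gallager}, and Lemma \ref{lem:ratio} is a ratio limit theorem in the tradition of Chung and Erd\H{o}s \cite{ChungErdos}.

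\paragraph{Structure of the paper.}
In Section \ref{sec:databases}, we introduce sampled contexts and prove estimates valid for every population. In Section \ref{sec:limits}, we prove the limit laws, and in Section \ref{sec:categorization} we apply them to categorization. Section \ref{sec:example} works out an example.

\section{Populations and databases}
\label{sec:databases}

In this section, we fix notation and express combined beliefs as functions of the sample. Nothing is assumed here about the independence of features.

\paragraph{Mass functions on concepts.}
Let $\mathbb{P}=(A,X,I)$ be a formal context with $A$ and $X$ finite. We identify each concept with its extension. The concepts are then the intersections of sets of the form $\{a\mid aIx\}$, the top concept $\top$ is $A$, and meets are intersections. Following \cite[Section 3]{FMPTW}, a \emph{mass function} $\mass$ is a probability distribution on the nonempty concepts. Concepts of positive mass are \emph{focal}. For $B\subseteq A$ and $a\in A$, put
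\[
\bel_\mass(B):=\sum_{c\subseteq B}\mass(c),\qquad
\pl_\mass(B):=\sum_{c\cap B\neq\varnothing}\mass(c),\qquad
w(a):=\sum_{c\ni a}\mass(c).
\]
We call $w$ the \emph{contour function} of $\mass$. If $C_1,\dots,C_n$ are independent random concepts with laws $\mass_1,\dots,\mass_n$, then the combination $\mass_1\oplus\dots\oplus\mass_n$ is the law of $C_1\cap\dots\cap C_n$, conditioned on being nonempty.

\emph{All mass functions in this paper are non-dogmatic}, that is, $\mass(\top)>0$. Hence all combinations exist, and contour functions are strictly positive.

\begin{definition}
A \emph{population} is a pair $(\mathbb{P},\mu)$, where $\mu$ is a strictly positive probability on $A$. A \emph{database of size $N$} is a sequence $D=(a^1,\dots,a^N)$ of independent draws from $\mu$. We regard it as a formal context with objects $1,\dots,N$ and features $X$, in which $j$ has the features of $a^j$.
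\end{definition}

\paragraph{Evidence in a database.}
The \emph{trace} of $B\subseteq A$ is $\{j\mid a^j\in B\}$. Taking traces sends concepts to concepts and preserves meets. A mass function $\mass$ on $\mathbb{P}$ induces a mass function $\mass^D$ on the database: the law of the trace of $C\sim\mass$, conditioned on being nonempty. We have
\[
\mass_1^D\oplus\dots\oplus\mass_n^D=(\mass_1\oplus\dots\oplus\mass_n)^D,
\]
since both sides are the law of the trace of $C_1\cap\dots\cap C_n$, conditioned on being nonempty. So let $\mass$ be the combination on $\mathbb{P}$, let $C\sim\mass$, and put
\[
Z(B):=\Pr\nolimits_C[\,a^j\in C\cap B\text{ for some }j\,],\qquad
z(B):=\Ex Z(B)=\Ex_C\big[1-(1-\mu(C\cap B))^N\big].
\]
Write $Z:=Z(A)$ and $z:=z(A)$. The plausibility and belief that the combined evidence assigns to the trace of $B$ are the random variables
\begin{equation}
\label{eq:plD}
\pl^D(B)=\frac{Z(B)}{Z}\qquad\text{and}\qquad \bel^D(B)=1-\frac{Z(A\smallsetminus B)}{Z}.
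\end{equation}

\begin{lemma}
\label{lem:conc}
For every $B\subseteq A$ and $\tau>0$,
\[
\Ex\,|Z(B)-z(B)|\leq\sqrt{\tau z}+2N\,\Ex_\mu\big[w\,\one_{w>\tau}\big].
\]
\end{lemma}
\begin{proof}
Let $Y:=Z(B\cap\{w\leq\tau\})$. Then $0\leq Z(B)-Y\leq\sum_j w(a^j)\one_{w(a^j)>\tau}$, which accounts for the second term. Let $Y_j$ be $Y$ computed without $a^j$. The difference $Y-Y_j$ is the probability that $j$ is the only index with $a^j\in C\cap B\cap\{w\leq\tau\}$. Hence $0\leq Y-Y_j\leq\tau$ and $\sum_j(Y-Y_j)\leq Y$. The Efron-Stein inequality \cite[Chapter 3]{BLM} states that $\operatorname{Var}Y\leq\sum_j\Ex(Y-Y_j)^2$ whenever $Y$ is a function of independent variables and $Y_j$ does not depend on the $j$th one. Thus $\operatorname{Var}Y\leq\tau\,\Ex Y\leq\tau z$.
\end{proof}

\paragraph{Comparison with Bayes' rule.}
Let $W:=\Ex_\mu w=\Ex_C\,\mu(C)$. Define a probability on pairs of an object and a concept by
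\begin{equation}
\label{eq:Q}
Q(a,c):=\mu(a)\,\mass(c)\,\one_{a\in c}/W .
\end{equation}
Its first marginal $\hat\mu(a)=\mu(a)w(a)/W$ is the Bayesian posterior for the prior $\mu$ and the likelihood $w$.

\begin{proposition}
\label{prop:bayes}
Let $0<\delta\leq1$. If $Q[\,w(a)>\delta NW\,]\leq\delta$ and $Q[\,N\mu(c)>\delta\,]\leq\delta$, then $\Ex\,|\pl^D(B)-\hat\mu(B)|\leq10\sqrt\delta$ for every $B\subseteq A$. The same bound holds for $\bel^D$.
\end{proposition}
\begin{proof}
For $u\in[0,1]$ we have $0\leq Nu-(1-(1-u)^N)\leq Nu\min(1,Nu)$. Therefore
\[
0\leq NW\hat\mu(B)-z(B)\leq NW\,\Ex_Q\min(1,N\mu(c))\leq2\delta NW.
\]
Together with Lemma \ref{lem:conc} for $\tau=\delta NW$, this gives $\Ex\,|Z(B)/(NW)-\hat\mu(B)|\leq\sqrt\delta+4\delta\leq5\sqrt\delta$. Finally, $|Z(B)/Z-Z(B)/(NW)|\leq|1-Z/(NW)|$, and the last quantity is covered by the case $B=A$. For $\bel^D$, take complements.
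\end{proof}

The first hypothesis bounds the size of the database from below, and the second bounds it from above.

\begin{remark}
\label{rem:transform}
The plausibility transform \cite{CobbShenoy} replaces $Z(B)$ by the sum $\sum_jw(a^j)\one_{a^j\in B}$. This sum has mean exactly $NW\hat\mu(B)$, and its truncation at $\tau$ has variance at most $\tau NW$. For the normalized sum, the first hypothesis therefore suffices, as in \cite{ChatterjeeDiaconis}. The second one enters because the Dempster-Shafer rule counts a concept once, however many objects it contains.
\end{remark}

\section{Limit laws for combined evidence}
\label{sec:limits}

In this section, we let the number of sources grow. Section \ref{ssec:prelim} describes the model, Section \ref{ssec:power} shows where the power laws come from, and Section \ref{ssec:regimes} proves the main theorem. All limits are taken as $n\to\infty$, and all arguments apply equally along subsequences.

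\subsection{Preliminaries and definitions}
\label{ssec:prelim}

\paragraph{Aspects.}
An \emph{aspect} is a population together with a mass function on it. The \emph{product} of several aspects is the population whose objects are tuples, whose set of features is the disjoint union of their sets of features, and whose probability is the product probability. Each mass function constrains its own coordinate. Their combination is the law of the Cartesian product of independent focal concepts, and its contour function is the product of their contour functions. The features within one aspect may be dependent in any way.

Fix finitely many aspects $(\mathbb{P}_k,\mu_k,\mass_k)$, $k\in K$, called \emph{kinds}, with contour functions $w_k$. \emph{We assume that some $w_k$ is not constant.} At stage $n$ we take the product of a fixed aspect $(\mathbb{P}_0,\mu_0,\mass_0)$ and of aspects $1,\dots,n$, of which $n_k$ have kind $k$, where $n_k/n\to\gamma_k>0$. The symbols $\mu,w,N,Z,z$ refer to this product and to a database drawn from it.

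We ask about sets $B\subseteq A_0$ of objects of $\mathbb{P}_0$, which we identify with the corresponding sets of tuples. For $s\in[0,1]$, let
\[
\Pi_s(B):=\sum_{c\cap B\neq\varnothing}\mass_0(c)\,\mu_0(c\cap B)^s .
\]
Then $\Pi_0=\pl_{\mass_0}$, while $\Pi_1(B)=\sum_{a\in B}\mu_0(a)w_0(a)$ is the unnormalized Bayesian posterior.

\paragraph{Non-arithmeticity.}
We use the following conditions only where we say so.
\begin{itemize}
\item[(NA)] The numbers $\mu_k(c)$, for $k\in K$ and $c$ focal for $\mass_k$, generate a dense subgroup of the multiplicative group $(0,\infty)$.
\item[(NA$'$)] The ratios $w_k(a)/w_k(b)$, for $k\in K$, generate a dense subgroup of $(0,\infty)$.
\end{itemize}
Each holds as soon as two of the numbers concerned have logarithms with an irrational ratio.

\paragraph{The thresholds.}
Define
\[
\Lambda(s):=\sum_k\gamma_k\log\sum_c\mass_k(c)\mu_k(c)^s,\qquad
\Gamma(s):=\sum_k\gamma_k\log\sum_a\mu_k(a)w_k(a)^s .
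\]
Then $\Lambda(0)=\Gamma(0)=0$ and $\Lambda(1)=\Gamma(1)$. Put
\[
R_1:=\Gamma'(1)-\Gamma(1),\qquad R_2:=-\Lambda'(1),\qquad R_3:=-\Lambda'(0).
\]
Let $\alpha=\alpha(R)$ be $1$ if $R\leq R_2$, be $0$ if $R\geq R_3$, and otherwise solve $-\Lambda'(\alpha)=R$. For $0\leq R\leq R_1$, let $\beta=\beta(R)\in[0,1]$ solve $\beta\Gamma'(\beta)-\Gamma(\beta)=R$. Finally, let
\[
\Psi(s):=\begin{cases}\Lambda(s)&\text{if }0\leq s\leq1,\\ s\,\Gamma(1/s)&\text{if }s\geq1,\end{cases}
\qquad f(R):=\inf_{s\geq0}\,\big(sR+\Psi(s)\big),\qquad f(\infty):=0 .
\]

\begin{lemma}
\label{lem:thresholds}
We have $0<R_1<R_2<R_3$, the functions $\alpha$ and $\beta$ are well defined and continuous, and $\Psi$ is strictly convex. For $0<R<\infty$, the infimum defining $f(R)$ is attained only at $s=\alpha$ if $R\geq R_1$, and only at $s=1/\beta$ if $R\leq R_1$. Moreover, $f(R)=\Gamma'(\beta)$ for $0\leq R\leq R_1$, and $f$ is continuous on $[0,\infty]$.
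\end{lemma}
\begin{proof}
Some $w_k$ is not constant, so $\Gamma''>0$. The same kind has a focal concept $c\neq\top$, so $\Lambda''>0$. Hence $R_2<R_3$, and $s\Gamma'(s)-\Gamma(s)$ increases strictly from $0$ to $R_1$ on $[0,1]$. This gives the claims on $\alpha$ and $\beta$.

Let $Q_k$ be the law \eqref{eq:Q} for kind $k$, and let $W_k$ be its normalizing constant. The mutual information of $a$ and $c$ under $Q_k$ is the mean of $\log W_k-\log w_k(a)-\log\mu_k(c)$. Averaging with the weights $\gamma_k$ gives $R_2-R_1$. If $c$ is focal and $a\notin c$, then $Q_k(a,c)=0$ although both marginals are positive. So some $Q_k$ is not a product, and $R_1<R_2$.

For $s>1$ we have $\Psi'(s)=\Gamma(1/s)-\Gamma'(1/s)/s$, which increases strictly from $-R_1$ to $0$. On $[0,1]$, the derivative increases strictly from $-R_3$ to $-R_2<-R_1$. This gives strict convexity and the minimizers. At $s=1/\beta$ the value is $(R+\Gamma(\beta))/\beta=\Gamma'(\beta)$, and $f(0)=\lim_{s\to\infty}\Psi(s)=\Gamma'(0)$. Continuity follows from these formulas.
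\end{proof}

\subsection{Power laws}
\label{ssec:power}

Our first theorem puts no growth condition on the database. It also allows most of the evidence to be of an arbitrary form.

\begin{theorem}
\label{th:power}
Assume \textup{(NA)}. At each stage $n$, multiply the population by one more aspect $(\mathbb{P}'_n,\mu'_n,\mass'_n)$ of any size, and let $N=N_n\geq1$. Suppose that, in the enlarged population,
\begin{equation}
\label{eq:H}
N\,\Ex_\mu\big[w\,\one_{w>\delta z}\big]=o(z)\qquad\text{for every }\delta>0.
\end{equation}
Then there are probability measures $\nu_n$ on $[0,1]$ such that, for every $B\subseteq A_0$,
\[
\pl^D(B)-\frac{\int\Pi_s(B)\,d\nu_n(s)}{\int\Pi_s(A_0)\,d\nu_n(s)}\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

Condition \eqref{eq:H} says that objects which on their own carry a fixed share of the plausibility contribute little on average.

The proof rests on a lemma that we shall apply both to concepts and to objects. For $k\in K$, let $p_k$ be a strictly positive probability on a finite set $U_k$, and let $h_k:U_k\to\mathbb{R}$, where some $h_k$ is not constant. Let $\xi_1,\dots,\xi_n$ be independent, with $n_k$ of them of kind $k$ and law $p_k$. Put
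\[
S_n:=\sum_{i=1}^nh(\xi_i),\qquad\Phi(s):=\sum_k\gamma_k\log\sum_up_k(u)e^{sh_k(u)},
\]
where $h$ stands for the appropriate $h_k$. Let $p_k^s$ be the probability proportional to $p_ke^{sh_k}$. Let $H$ be the multiplicative group generated by the numbers $e^{h_k(u)-h_k(u')}$.

For $x\in[-\infty,\infty]$, let $s(x)$ be $1$ if $x\leq-\Phi'(1)$, be $0$ if $x\geq-\Phi'(0)$, and otherwise solve $-\Phi'(s)=x$. This is a continuous function of $x$. Finally, let $\varphi_n$ be nondecreasing concave functions on $[0,\infty)$ with $\frac12\min(1,y)\leq\varphi_n(y)\leq\min(1,y)$, and put
\[
G_n(y;t):=\Ex\,\varphi_n\big(ye^{t+S_n}\big).
\]

\begin{lemma}
\label{lem:ratio}
Let $t_n/n\to x\in[-\infty,\infty]$. Write $s:=s(x)$ and $G_n(y):=G_n(y;t_n)$, and let $y>0$.
\begin{enumerate}
\item[(a)] $G_n(y)=\exp(st_n+n\Phi(s)+o(n))$.
\item[(b)] For $\varepsilon>0$, let $T_\varepsilon$ be the event that, for all $k$ and $u$, the frequency of $u$ among the $\xi_i$ of kind $k$ is within $\varepsilon$ of $p_k^s(u)$. The complement of $T_\varepsilon$ contributes $o(G_n(1))$ to the expectation $G_n(y)$.
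\item[(c)] $G_n(y)/G_n(1)\to y^s$ if $y\in H$. The same holds for every $y>0$ if $H$ is dense or $s\in\{0,1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V:=t_n+S_n$, and let $\Ex^s$ denote expectation when the laws $p_k$ are replaced by $p_k^s$. Let $\Phi_n$ be $\Phi$ with $n_k/n$ in place of $\gamma_k$. For every event $F$,
\[
\Ex\big[\varphi_n(ye^V)\one_F\big]=e^{st_n+n\Phi_n(s)}\,\Ex^s\big[\varphi_n(ye^V)e^{-sV}\one_F\big].
\]
The integrand on the right satisfies
\[
\tfrac12\min(1,y)\,e^{-\max(sV,\,(s-1)V)}\ \leq\ \varphi_n(ye^V)e^{-sV}\ \leq\ y^s .
\]
Under the new laws, $V/n\to x+\Phi'(s)$ in probability. This limit is $0$, or it is negative and $s=1$, or it is positive and $s=0$. In each case $\max(sV,(s-1)V)/n\to0$ in probability, and (a) follows. Under the new laws the complement of $T_\varepsilon$ has exponentially small probability, by Hoeffding's inequality. This gives (b).

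For (c), note that $G_n$ is nondecreasing and concave with $G_n(0)=0$. Hence $G_n(y)/y$ is nonincreasing, and $G_n(y)\leq\max(1,y)G_n(1)$. Fix $k$ and $u,u'\in U_k$, and let $d:=h_k(u)-h_k(u')$. Let $M_u$ count the $\xi_i$ of kind $k$ that equal $u$. Then
\[
\frac{\Ex[M_u\,\varphi_n(ye^V)]}{n_k\,p_k(u)}=\frac{\Ex[M_{u'}\,\varphi_n(ye^de^V)]}{n_k\,p_k(u')},
\]
because both sides equal the mean of $\varphi_n(ye^V)$ given that one specified variable of kind $k$ equals $u$. By (b), with $\varepsilon$ arbitrarily small, this identity becomes
\[
\frac{p_k^s(u)}{p_k(u)}\,G_n(y)=\frac{p_k^s(u')}{p_k(u')}\,G_n(ye^d)+o(G_n(1)).
\]
That is, $G_n(ye^d)=e^{sd}G_n(y)+o(G_n(1))$. Starting from $y=1$, we obtain the claim for all $y\in H$.

If $H$ is dense, monotonicity of $G_n$ extends the claim to all $y>0$. In any case, $H$ has arbitrarily small and arbitrarily large elements. So monotonicity of $G_n(y)$ gives the extension when $s=0$, and monotonicity of $G_n(y)/y$ gives it when $s=1$.
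\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
Let $\xi_i$ be the random focal concept of aspect $i$. Take $h_k(c):=\log\mu_k(c)$ and $\varphi_n(y):=1-\max(0,1-y/N)^N$. Then $\Phi=\Lambda$, and $H$ is dense by (NA). With $C'\sim\mass'_n$ and $L:=\log(N\mu'_n(C'))$, we have
\begin{equation}
\label{eq:annealed}
z(B)=\sum_c\mass_0(c)\,\Ex_L\,G_n\big(\mu_0(c\cap B);L\big).
\end{equation}
For each $y>0$,
\[
\sup_{t\in\mathbb{R}}\left|\frac{G_n(y;t)}{G_n(1;t)}-y^{s(t/n)}\right|\longrightarrow0 .
\]
Otherwise there would be a subsequence of violating values $t_n$ along which $t_n/n$ converges in $[-\infty,\infty]$, contrary to Lemma \ref{lem:ratio}(c) and the continuity of $s(\cdot)$.

Reweight the law of $L$ in proportion to $G_n(1;L)$, and let $\nu_n$ be the resulting law of $s(L/n)$. By \eqref{eq:annealed},
\[
\frac{z(B)}{\Ex_L\,G_n(1;L)}=\int\Pi_s(B)\,d\nu_n(s)+o(1).
\]
By Lemma \ref{lem:conc} with $\tau=\delta z$ and by \eqref{eq:H}, we have $\Ex|Z(B)-z(B)|=o(z)$. Since $\Pi_s(A_0)\geq\mass_0(\top)>0$, the theorem follows from \eqref{eq:plD}.
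\end{proof}

\subsection{The four regimes}
\label{ssec:regimes}

Without the additional aspect, we can identify the limit for every $R>0$, and \eqref{eq:H} need not be assumed.

\begin{theorem}
\label{th:regimes}
In the setting of Section \ref{ssec:prelim}, let $\frac1n\log N\to R\in[0,\infty]$, and let $B\subseteq A_0$.
\begin{enumerate}
\item If $0<R<R_1$ and \textup{(NA$'$)} holds, then $\pl^D(B)$ and $\bel^D(B)$ converge in distribution, jointly over all $B$, to the same limit
\[
\frac{\sum_{a\in B}w_0(a)\,\mu_0(a)^{1/\beta}\,\sigma_a}{\sum_{a\in A_0}w_0(a)\,\mu_0(a)^{1/\beta}\,\sigma_a}.
\]
Here the $\sigma_a$ are independent positive variables with $\Ex e^{-\lambda\sigma_a}=e^{-\lambda^\beta}$.
\item If $R_1\leq R\leq R_2$, then $\pl^D(B)$ and $\bel^D(B)$ converge in probability to the Bayesian posterior $\Pi_1(B)/\Pi_1(A_0)$.
\item If $R_2<R<R_3$ and \textup{(NA)} holds, then, in probability,
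\[
\pl^D(B)\to\frac{\Pi_\alpha(B)}{\Pi_\alpha(A_0)}\qquad\text{and}\qquad
\bel^D(B)\to1-\frac{\Pi_\alpha(A_0\smallsetminus B)}{\Pi_\alpha(A_0)}.
\]
\item If $R\geq R_3$, then $\pl^D(B)\to\pl_{\mass_0}(B)$ and $\bel^D(B)\to\bel_{\mass_0}(B)$ in probability.
\end{enumerate}
Moreover, for every $R\in[0,\infty]$ and without \textup{(NA)} or \textup{(NA$'$)}, we have $\frac1n\log Z\to f(R)$ in probability. If $R>R_3$, then $Z\to1$ in probability.
\end{theorem}

We treat the ranges $R>R_3$, $R_1<R\leq R_3$, $0<R\leq R_1$ and $R=0$ in turn. By \eqref{eq:plD}, the claims on $\bel^D$ follow from those on $\pl^D$.

\medskip
\noindent\textbf{The range $R>R_3$.}
Let $C_i$ be the random focal concept of aspect $i$. By the law of large numbers, $N$ times the measure of $C_1\times\dots\times C_n$ tends to infinity in probability. For nonempty $B'\subseteq A_0$, let $Z'(B')$ be the probability over the $C_i$ that some $a^j$ lies in $B'\times C_1\times\dots\times C_n$. Then $Z'(B')\leq1$ and $\Ex Z'(B')\to1$, so $Z'(B')\to1$ in probability. Hence
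\[
Z(B)=\sum_{c\cap B\neq\varnothing}\mass_0(c)\,Z'(c\cap B)\to\pl_{\mass_0}(B),
\]
and in particular $Z\to1$.

\medskip
\noindent\textbf{The range $R_1<R\leq R_3$.}
Formula \eqref{eq:annealed} holds with $L=\log N$, and $s(R)=\alpha$. Lemma \ref{lem:ratio}(a) gives $\frac1n\log z\to\alpha R+\Lambda(\alpha)=f(R)$. Lemma \ref{lem:ratio}(c) gives $z(B)/z\to\Pi_\alpha(B)/\Pi_\alpha(A_0)$, provided that (NA) holds or $\alpha\in\{0,1\}$. By Lemma \ref{lem:conc}, all claims for this range now follow from the next lemma.

\begin{lemma}
If $R_1<R\leq R_3$, then \eqref{eq:H} holds.
\end{lemma}
\begin{proof}
For $p>1$,
\[
\frac{N\,\Ex_\mu[w\,\one_{w>\delta z}]}{z}\leq\delta^{1-p}\,\frac{N\,\Ex_\mu w^p}{z^p}
=\delta^{1-p}\exp\big(n(R+\Gamma(p)-pf(R))+o(n)\big).
\]
So it suffices to find $p>1$ with $R+\Gamma(p)<pf(R)$.

If $\alpha=1$, then $f(R)=R+\Gamma(1)$. The function $R+\Gamma(p)-pf(R)$ vanishes at $p=1$, and its derivative there is $R_1-R<0$.

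If $0<\alpha<1$, take $p:=1/\alpha$. Minkowski's inequality in $L^p(\mu_k)$ gives
\[
\|w_k\|_p=\Big\|\sum_c\mass_k(c)\one_c\Big\|_p\leq\sum_c\mass_k(c)\mu_k(c)^\alpha .
\]
It is strict for a kind with a focal concept $c\neq\top$, because $\one_c$ and $\one_\top$ are not proportional. Hence $\Gamma(p)<p\Lambda(\alpha)=pf(R)-R$.

If $\alpha=0$, then $R=R_3$ and $f(R)=0$. As $p\to\infty$, we have $\Gamma(p)\to\sum_k\gamma_k\log\mu_k\{w_k=1\}$, which may be $-\infty$. The set $\{w_k=1\}$ lies in every focal concept, so $\log\mu_k\{w_k=1\}\leq\sum_c\mass_k(c)\log\mu_k(c)$. Since $\mass_k(\top)>0$, this is strict for a kind with a focal concept $c\neq\top$. Hence $\Gamma(p)<\Lambda'(0)=-R$ for large $p$.
\end{proof}

\noindent\textbf{The range $0<R\leq R_1$.}
We now apply Lemma \ref{lem:ratio} to objects. Let $\xi_i$ be the $i$th coordinate of a draw from $\mu$. Take $h_k:=\log w_k$ and $\varphi_n(y):=1-e^{-y}$, so that $\Phi=\Gamma$. For a tuple $a=(a_0,\dots,a_n)$, write $w(a)=w_0(a_0)v(a)$; thus $v=e^{S_n}$. For $N\geq2$, there is a unique $b_n>0$ with
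\[
N\,\Ex_\mu\big[1-e^{-v/b_n}\big]=1.
\]
For $a\in A_0$, let $Y_a$ be the sum of $v(a^j)/b_n$ over those $j$ with $a_0^j=a$. Let $Y:=\sum_aY_a$. For identically distributed factors, limit laws for $Y$ are in \cite{CranstonMolchanov,Kabluchko}. The form that we need follows quickly from Lemma \ref{lem:ratio}.

\begin{lemma}
\label{lem:stable}
We have $\frac1n\log b_n\to\Gamma'(\beta)$, and $\log Y$ is bounded in probability. If \textup{(NA$'$)} holds or $\beta=1$, then $(Y_a)_a$ converges in distribution to $(\mu_0(a)^{1/\beta}\sigma_a)_a$, where $\sigma_a=1$ if $\beta=1$.
\end{lemma}
\begin{proof}
From $1\leq N\,\Ex_\mu(v/b_n)^\beta$ we get $\limsup\frac1n\log b_n\leq(R+\Gamma(\beta))/\beta=\Gamma'(\beta)$. For $0<s<\beta$, Lemma \ref{lem:ratio}(a) gives
\[
N\,G_n(1;-n\Gamma'(s))=\exp\big(n(R-s\Gamma'(s)+\Gamma(s))+o(n)\big)\to\infty,
\]
so $b_n>e^{n\Gamma'(s)}$ for large $n$. This proves the first claim.

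Lemma \ref{lem:ratio} therefore applies with $t_n:=-\log b_n$ and $s=\beta$, and we have $G_n(1)=1/N$. For positive numbers $\lambda_a\in H$,
\[
\Ex\exp\Big(-\sum_a\lambda_aY_a\Big)=\Big(1-\sum_a\mu_0(a)G_n(\lambda_a)\Big)^N\longrightarrow\exp\Big(-\sum_a\mu_0(a)\lambda_a^\beta\Big).
\]
In particular, $\Ex e^{-\lambda Y}\to e^{-\lambda^\beta}$ for arbitrarily small and arbitrarily large $\lambda$. Hence $Y$ and $1/Y$ are bounded in probability. If (NA$'$) holds or $\beta=1$, the displayed limit holds for all $\lambda_a>0$, and the continuity theorem for Laplace transforms gives the last claim.
\end{proof}

It remains to show that the union which defines $Z(B)$ is almost disjoint.

\begin{lemma}
\label{lem:overlap}
For every $B\subseteq A_0$, we have $Z(B)/b_n-\sum_{a\in B}w_0(a)Y_a\to0$ in probability.
\end{lemma}
\begin{proof}
Let $O_j:=\Pr_C[\,a^j\in C\text{ and }a^l\in C\text{ for some }l\neq j\,]$. Then
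\[
0\leq\sum_jw(a^j)\one_{a^j\in B}-Z(B)\leq\sum_jO_j .
\]
As $\min(1,\cdot)$ is subadditive, it suffices to prove $N\,\Ex\min(1,O_1/b_n)\to0$.

For an object $a$ of $\mathbb{P}_k$, put $\rho_k(a):=\sum_{c\ni a}\mass_k(c)\mu_k(c)/w_k(a)$. We have
\[
w_k(a)\rho_k(a)=\sum_b\mu_k(b)\sum_{c\ni a,b}\mass_k(c)\leq\sum_b\mu_k(b)\min(w_k(a),w_k(b))\leq w_k(a)^{1-\beta}\sum_b\mu_k(b)w_k(b)^\beta .
\]
The last inequality is strict if $w_k(b)>w_k(a)$ for some $b$, which happens for some $k$ and $a$. Take logarithms, and average with the weights $\gamma_kp_k^\beta(a)$, all of which are positive. This gives
\begin{equation}
\label{eq:gap}
\sum_k\gamma_k\sum_ap_k^\beta(a)\log\rho_k(a)<\Gamma(\beta)-\beta\Gamma'(\beta)=-R .
\end{equation}

For a tuple $a$, let $\rho(a)$ be the product of the values $\rho_k(a_i)$ over the aspects $i=1,\dots,n$. The bound $O_1\leq v(a^1)$ and a union bound over $l$ give
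\[
\Ex[\,O_1\mid a^1\,]\leq v(a^1)\min\big(1,N\rho(a^1)\big).
\]
By \eqref{eq:gap}, there is $\varepsilon>0$ such that $N\rho\to0$ uniformly on $T_\varepsilon$. Fix $\eta\in H$. For large $n$, Jensen's inequality yields
\[
N\,\Ex\min(1,O_1/b_n)\leq2N\,G_n(\eta)+2N\,\Ex_\mu\big[\varphi_n(v/b_n)(1-\one_{T_\varepsilon})\big].
\]
By Lemma \ref{lem:ratio}(b) and (c), the right side tends to $2\eta^\beta$. Since $\eta$ can be arbitrarily small, the lemma follows.
\end{proof}

Lemmas \ref{lem:stable} and \ref{lem:overlap} give item (1), and item (2) for $R=R_1$. As $w_0>0$, they also give $\frac1n\log Z\to\Gamma'(\beta)=f(R)$.

\medskip
\noindent\textbf{The case $R=0$.}
We have $Z\geq w(a^1)$, and $\frac1n\log w(a^1)\to\Gamma'(0)=f(0)$ by the law of large numbers. Adding objects can only increase $Z$. So the matching upper bound follows from the case of small $R>0$ and the continuity of $f$. Theorem \ref{th:regimes} is now proved.

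\begin{remark}
If $\mass_0(\top)=1$, the limit in item (3) is $\pl(B)=\mu_0(B)^\alpha$. This is the probability that $B$ contains at least one of a random number of independent draws from $\mu_0$, where that number has generating function $1-(1-y)^\alpha$. Such Sibuya samples are known as the clusters of discrete stable point processes \cite{DMZ}.
\end{remark}

\section{Categorizing an unknown object}
\label{sec:categorization}

In this section, we use the exponent $f$ to decide when the procedure of \cite[Section 5]{FMPTW} finds the right category. We assume that the users describe their own reliability correctly, so that errors cannot be blamed on them.

\begin{definition}
A \emph{categorization model} consists of the following data.
\begin{itemize}
\item A context $\mathbb{P}=(A,X,I)$ and a finite set $J$ of \emph{categories}. Each $g\in J$ has a prior probability $\pi(g)>0$ and a strictly positive probability $\mu_g$ on $A$.
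\item A finite set $K$ of \emph{reports}, and for each $a\in A$ a probability $\kappa(\cdot\mid a)$ on $K$.
\item For each $r\in K$, a mass function $\mass_r$ on $\mathbb{P}$, such that some contour function $w_r$ is not constant.
\end{itemize}
The model is \emph{calibrated} if each $w_r$ is proportional to the likelihood $\kappa(r\mid\cdot)$. It is \emph{identifiable} if the report distributions $\gamma^g_r:=\sum_a\mu_g(a)\kappa(r\mid a)$ are different for different $g$.
\end{definition}

At stage $n$, the population has the objects $(g,a_1,\dots,a_n)\in J\times A^n$, with probabilities $\pi(g)\prod_i\mu_g(a_i)$. Its features are $n$ copies of $X$ and one label for each category, so that every category is a concept. An unknown object $(g^*,a_1^*,\dots,a_n^*)$ is drawn independently of the database. Independently for each $i$, user $i$ issues a report $r_i\sim\kappa(\cdot\mid a_i^*)$ and contributes $\mass_{r_i}$ on the $i$th copy of $\mathbb{P}$. The $n$ contributions are combined in the database.

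We condition on $g^*$, and in this section we write $\mu:=\mu_{g^*}$ and $\gamma:=\gamma^{g^*}$. For a strictly positive probability $\nu$ on $A$, let $\Psi(s,\nu)$, $f(R,\nu)$ and $R_i(\nu)$ be the quantities of Section \ref{ssec:prelim} for the kinds $(\mathbb{P},\nu,\mass_r)$ with the weights $\gamma_r$. The weights always come from the true category. Put $R_i:=R_i(\mu)$.

In a calibrated model, the first two thresholds have a direct meaning. Draw $a\sim\mu$, then $r\sim\kappa(\cdot\mid a)$, and then $c\ni a$ with probability $\mass_r(c)/w_r(a)$. Given $r$, the pair $(a,c)$ has the law \eqref{eq:Q}. Hence $R_1$ is the mutual information between $a$ and $r$, and $R_2$ is the mutual information between $a$ and $(r,c)$.

\paragraph{The simple questionnaire.}
Let $\mathbb{P}=(A,A,=)$ with $|A|\geq2$, let $K=A$, and fix $0<q<1$. The report $r$ says that the aspect has the value $r$, with grade $1-q$. Thus
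\[
\mass_r(\{r\})=1-q,\qquad\mass_r(\top)=q,\qquad\kappa(r\mid a)=\frac{w_r(a)}{1+(|A|-1)q}.
\]
This model is calibrated. As $\gamma_r^g$ is proportional to $q+(1-q)\mu_g(r)$, it is identifiable whenever the laws $\mu_g$ are distinct.

\begin{theorem}
\label{th:window}
Let $N\to\infty$ and $\frac1n\log N\to R\in[0,\infty]$. The following limits hold in probability, given $g^*$.
\begin{enumerate}
\item In every calibrated identifiable model, if $R_1\leq R\leq R_2$, then $\bel^D(g^*)\to1$.
\item For the simple questionnaire, suppose that $\mu$ is not uniform and that $R\notin[R_1,R_2]$. Then there is a strictly positive $\nu\neq\mu$ such that $\bel^D(g^*)\to0$ whenever some category has the law $\nu$. If $R<R_3$, then even $\pl^D(g^*)\to0$, so that the belief in that category tends to $1$ if it is the only rival.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th:nosize}
For every $\varepsilon>0$ there is a calibrated identifiable model, given by the simple questionnaire with $|A|=2$, such that
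\[
\limsup_{n\to\infty}\ \sup_{N\geq1}\ \Pr\big[\,\bel^D(g^*)>\varepsilon\,\big]\leq\varepsilon .
\]
Here the probability is over the unknown object, the reports and the database.
\end{theorem}

By contrast, in any identifiable model the frequencies of the reports determine $g^*$ with probability tending to $1$. The proofs need two lemmas.

\begin{lemma}
\label{lem:compare}
Let $N\to\infty$ and $\frac1n\log N\to R$, and let $g\neq g'$ be categories. If $f(R,\mu_g)>f(R,\mu_{g'})$, then $\pl^D(g')\to0$ in probability. If $R>R_3(\mu_g)$, then $\bel^D(g')\to0$ in probability.
\end{lemma}
\begin{proof}
Given $g^*$, the reports are independent with law $\gamma$. We may therefore condition on an infinite sequence of reports whose frequencies converge to $\gamma$. With probability tending to $1$, the number of database objects of category $g$ lies between $\pi(g)N/2$ and $N$. Given that number, their aspects are independent with law $\mu_g$. Since $Z(g)$ increases when objects are added, Theorem \ref{th:regimes} gives $\frac1n\log Z(g)\to f(R,\mu_g)$, and it gives $Z(g)\to1$ if $R>R_3(\mu_g)$. The same applies to $g'$. Now use $\pl^D(g')\leq Z(g')/Z(g)$ and $\bel^D(g')\leq1-Z(g)$.
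\end{proof}

\begin{lemma}
\label{lem:rival}
For the simple questionnaire, let $\mu$ be non-uniform and let $R\in[0,\infty]\smallsetminus[R_1,R_2]$. Then there is a strictly positive $\nu\neq\mu$ such that $f(R,\nu)>f(R,\mu)$ if $R<R_3$, and $R>R_3(\nu)$ if $R\geq R_3$.
\end{lemma}
\begin{proof}
The law $\gamma$ is a proper mixture of $\mu$ and the uniform law. So it is not uniform, and it differs from $\mu$.

Suppose that $R\geq R_3$. By Gibbs' inequality, $R_3(\nu)=-(1-q)\sum_r\gamma_r\log\nu(r)$ has its unique minimum at $\nu=\gamma$. Hence $R_3(\gamma)<R_3\leq R$.

Suppose that $R=0$. Then $f(0,\nu)=(\log q)\sum_r\gamma_r(1-\nu(r))$ is a non-constant affine function of $\nu$. It is therefore not maximal at the interior point $\mu$.

In the remaining cases, Lemma \ref{lem:thresholds} shows that $sR+\Psi(s,\mu)$ has a unique minimizer $s^*\notin\{0,1\}$. We have
\[
\Psi(s,\nu)=\begin{cases}\sum_r\gamma_r\log\big(q+(1-q)\nu(r)^s\big)&\text{if }s\leq1,\\[2pt]
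s\sum_r\gamma_r\log\big(q^{1/s}+(1-q^{1/s})\nu(r)\big)&\text{if }s\geq1.\end{cases}
\]
Put $x:=\mu(r)\in(0,1)$. Up to a positive factor independent of $r$, the derivative with respect to $\nu(r)$ at $\nu=\mu$ is
\[
\frac{qx^{-1}+1-q}{qx^{-s}+1-q}\quad\text{if }0<s<1,\qquad\qquad
\frac{q+(1-q)x}{q^{1/s}+(1-q^{1/s})x}\quad\text{if }s>1.
\]
The first expression decreases strictly in $x$: the derivative of its logarithm with respect to $\log x$ is
\[
\frac{sq}{q+(1-q)x^s}-\frac{q}{q+(1-q)x}<0 .
\]
The second is a fractional linear function of $x$ with determinant $q^{1/s}-q>0$, so it increases strictly.

Since $\mu$ is not uniform, the partial derivatives at $(s^*,\mu)$ are not all equal. Hence there is a vector $e$ with coordinate sum $0$ in whose direction $\Psi$ has a positive derivative throughout a neighbourhood of $(s^*,\mu)$. Let $\nu:=\mu+\eta e$, and let $s_\eta$ minimize $sR+\Psi(s,\nu)$. As $\eta\downarrow0$, these convex functions of $s$ converge pointwise to $sR+\Psi(s,\mu)$, so $s_\eta\to s^*$. For small $\eta>0$ we conclude that
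\[
f(R,\nu)-f(R,\mu)\geq\Psi(s_\eta,\nu)-\Psi(s_\eta,\mu)>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:window}]
In item (1), Lemma \ref{lem:thresholds} gives $f(R,\mu)=R+\Psi(1,\mu)$, whereas $f(R,\mu_g)\leq R+\Psi(1,\mu_g)$ for every $g$. By calibration and identifiability, every $g\neq g^*$ satisfies
\[
\Psi(1,\mu_g)-\Psi(1,\mu)=\sum_r\gamma_r\log(\gamma_r^g/\gamma_r)<0 .
\]
By Lemma \ref{lem:compare}, $\bel^D(g^*)\geq1-\sum_{g\neq g^*}\pl^D(g)\to1$. Item (2) follows from Lemmas \ref{lem:compare} and \ref{lem:rival}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nosize}]
We may assume that $\varepsilon<1$. Let $A=\{0,1\}$. Choose $M\geq2/\varepsilon$ \emph{main} categories with distinct values $\mu_g(1)\in(\frac12,1)$. Their entropies are distinct. When $g$ is the true category, $R_2$ is $\frac{1-q}{1+q}$ times the entropy of $\mu_g$, and $R_1$ is the mutual information across a binary symmetric channel with error probability $\frac{q}{1+q}$. Both tend to the entropy of $\mu_g$ as $q\to0$. Fix $q$ so small that the $M$ windows $[R_1,R_2]$ are disjoint, and enclose them in disjoint open sets $U_g\subseteq[0,\infty]$.

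Take a main category $g$ as the true one. For each $R\notin U_g$, Lemma \ref{lem:rival} provides a law $\nu\neq\mu_g$ with $f(R,\nu)>f(R,\mu_g)$ or $R>R_3(\nu)$. For fixed $\nu$, both conditions are open in $R$. Since $[0,\infty]\smallsetminus U_g$ is compact, finitely many laws $\nu$ suffice. Do this for every main category, and add as new categories those laws that are not already present. Give the new categories a total prior of at most $\varepsilon/2$, and divide the rest equally among the main ones.

Let $(N_n)$ be any sequence of sizes. Passing to a subsequence, we may assume that either $N_n\to\infty$ and $\frac1n\log N_n\to R\in[0,\infty]$, or $N_n$ is constant.

In the first case, $R$ lies in at most one $U_g$. If $g^*$ is any other main category, then $\bel^D(g^*)\to0$ by Lemma \ref{lem:compare}.

In the second case, let $g^*$ be a main category, so that $\gamma_1>\gamma_0$. Then $f(0,\nu)$ increases strictly with $\nu(1)$. Condition on the categories of the database objects. If $g$ is not represented, then $Z(g)=0$. If it is, then $Z(g)$ lies between the maximum and the sum of the values $w(a^j)$ of its objects, so $\frac1n\log Z(g)\to f(0,\mu_g)$ by the law of large numbers. Hence $\pl^D(g^*)\to0$ unless $g^*$ is the represented category with the largest $\mu_g(1)$. That category is independent of $g^*$.

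In both cases, the upper limit of $\Pr[\bel^D(g^*)>\varepsilon]$ is at most $1/M+\varepsilon/2\leq\varepsilon$.
\end{proof}

\section{Example: a growing music database}
\label{sec:example}

In this section, we compute the thresholds for a large-scale variant of the music scenario of \cite[Section 5]{FMPTW}.

\paragraph{The scenario.}
Songs have $n$ binary traits, which are independent given the genre. Each trait is present with probability $0.9$ in \texttt{Funk}, $0.8$ in \texttt{Pop} and $0.68$ in \texttt{R\&B}. The unknown song is \texttt{Pop}. Each user reports on one trait, is right four times out of five, and uses the calibrated grade $0.75$. This is the simple questionnaire with $q=\frac14$. A trait is reported as present with probability $0.68$, and
\[
R_1\approx0.1265,\qquad R_2\approx0.3002,\qquad R_3\approx0.5001 .
\]
The threshold $R_3(\nu)$ is about $0.4702$ for \texttt{R\&B} and about $0.6064$ for \texttt{Funk}.

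\paragraph{The genre of the song.}
Note that $f(R,\nu)<0$ exactly when $R<R_3(\nu)$. Theorem \ref{th:window} and Lemma \ref{lem:compare} give the following limiting beliefs.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
 & \texttt{Funk} & \texttt{Pop} & \texttt{R\&B}\\ \hline\hline
$R>0$ sufficiently small & $1$ & $0$ & $0$\\ \hline
$0.127\leq R\leq0.300$ & $0$ & $1$ & $0$\\ \hline
$0.471\leq R\leq0.500$ & $0$ & $0$ & $1$\\ \hline
$R\geq0.501$ & $0$ & $0$ & $0$\\ \hline
\end{tabular}
\end{center}

\paragraph{Analysis of the result.}
The reports are the same in all four rows. As the database grows, the rule becomes certain of each genre in turn, and finally abstains. In the third row, the errors of the users have made the reported traits look like those of a typical \texttt{R\&B} song. With high probability, the database then contains an \texttt{R\&B} song in the combined focal concept, but no \texttt{Pop} song.

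\paragraph{A feature that nobody mentions.}
Now let the population consist of \texttt{Pop} songs only, and add an independent feature held by half of them. Condition (NA) holds, because $\log0.8/\log0.2$ is irrational. By Theorem \ref{th:regimes}, the interval $[\bel^D,\pl^D]$ of this feature tends to $[0.5,0.5]$ for $R_1\leq R\leq R_2$. At $R=-\Lambda'(\frac12)\approx0.406$ it tends to $[1-2^{-1/2},2^{-1/2}]\approx[0.29,0.71]$. Only for $R\geq R_3$ does it tend to $[0,1]$, the interval that expresses ignorance.

\section{Conclusion}
\label{sec:conclusion}

We have determined the limits of the Dempster-Shafer rule on sampled contexts with many independent aspects, under non-arithmeticity conditions in two of the four regimes. In this setting, the size of the database decides whether the rule behaves like Bayes' rule, like the classical Dempster-Shafer rule, or like neither.

\paragraph{Dependent aspects.}
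Proposition \ref{prop:bayes} holds for every population, and Theorem \ref{th:power} allows one arbitrary factor. The explicit thresholds, however, rely on independence. We have not treated sources whose aspects overlap. Nor have we identified the limits in items (1) and (3) of Theorem \ref{th:regimes} in the arithmetic case.

\paragraph{Choosing a decision rule.}
Theorem \ref{th:nosize} shows that combined belief cannot in general be made reliable by fixing a suitable database size in advance. Remark \ref{rem:transform} indicates a remedy for large databases, which is to count the objects in each focal concept. These counts are available in the formal context, but the concept lattice alone does not record them.

\end{document}
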